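# A Short Proof of the Dominance Lower Bound for PCP-Nets

Claude

*Autonomous unpublished manuscript*

### Abstract

Cornelio et al. (2021) bound the probability of dominance in a binary, polytree-structured PCP-net from below by an explicit product. We give a short, self-contained proof of their theorem. A choice of one suitable table row for each differing feature prescribes which endpoint of each edge must be flipped first. On a forest these prescriptions cannot conflict, so a topological sort yields a worsening sequence. The argument also covers arbitrary finite domains, needs the forest condition only on the differing features, and shows that the bound is exactly the probability that dominance can be witnessed with one flip per differing feature.

## 1. Introduction

Comparing two alternatives is among the first things one asks of a preference model. In a CP-net (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004), one outcome dominates another when it can be turned into the other by changing one feature at a time, always for the worse. In a PCP-net (Bigot, Fargier, Mengin, & Zanuttini, 2013; Cornelio, Goldsmith, Mattei, Rossi, & Venable, 2013), the rows of the preference tables are random, and one asks for the probability that such a sequence of changes exists.

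**Motivation.** This probability is #P-hard to compute even on very restricted acyclic graphs (Bigot et al., 2013). The main theorem of Cornelio, Goldsmith, Grandi, Mattei, Rossi, and Venable (2021, Theorem 8) gives an efficiently computable lower bound for binary polytrees. Their proof, the simplest earlier one we know of, has three stages:

- Lemmas 1–4 describe how dominance and incomparability behave on prefixes of outcomes and on connected components.
- Theorem 7 derives a sufficient condition for dominance by contradiction. It excludes reverse dominance, and then excludes incomparability by locating the first incomparable prefix and interleaving worsening sequences.
- The product is expanded as a telescoping sum, whose terms are matched with sets of induced CP-nets.

**Summary of Results.** We replace the first two stages by a direct construction of the worsening sequence: reverse some edges of the forest, and flip the features in a topological order of the result. The third stage reduces to multiplying the probabilities of independent events. No prefixes, subnetworks or incomparable outcomes are needed, and no earlier theorem about CP-nets is used. The statement obtained is slightly stronger than the original one.

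**Related Work.** The bound and the sufficient condition are due to Cornelio et al. (2021). They also remark, as intuition for their proof, that the bound is the probability of that condition, and our probabilistic step simply verifies this remark.

Reversing edges to encode an order of updates is a known device for Boolean networks. Aracena, Goles, Moreira, and Salinas (2009) label each edge according to the relative update times of its endpoints. Aracena, Fanchon, Montalva, and Noual (2011) use edge reversal to characterize the labelings that some schedule realizes, and Noûs, Perrot, Sené, and Venturini (2020, Section 5) note that every labeling of an oriented tree is realizable. In planning, the freedom to combine local orderings of value changes on a polytree is exploited by Brafman and Domshlak (2003); see also Katz and Domshlak (2008). Our contribution is the observation that this elementary device proves the dominance bound outright.

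**Organization.** Section 2 fixes the definitions. Section 3 states the results and illustrates them, and Section 4 concludes. The complete proofs are in Appendix A.

## 2. Background and Preliminaries

We collect here what we need about graphs, CP-nets and PCP-nets.

### 2.1 Graphs

A *polyforest* is a directed graph obtained by giving a direction to each edge of an undirected forest. A *polytree* is a connected polyforest. Every subgraph of a polyforest is a polyforest.

A *topological order* of a directed graph lists the vertices so that every edge points forward. A finite graph without directed cycles has one: repeatedly list and delete a vertex with no incoming edge.

### 2.2 CP-nets

Let $X_1,\dots,X_n$ be features with finite domains, and let $G$ be a directed acyclic graph on them, the *dependency graph*. We write $Pa(X_i)$ for the set of parents of $X_i$. An *outcome* assigns a value to every feature. For a full or partial assignment $u$, we write $u_j$ for the value it gives to $X_j$.

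A *row* is a pair $(X_i,u)$, where $u$ is an assignment to $Pa(X_i)$. A feature without parents has one row, in which $u$ is the empty assignment.

**Definition 1.** A *CP-net* $C$ on $G$ gives each row $(X_i,u)$ a strict total order on the domain of $X_i$. We write $u: a>b$ if this order ranks $a$ above $b$.

**Definition 2.** A *worsening flip* changes a single feature of an outcome from $a$ to $b$, where $u:a>b$ for the current assignment $u$ of that feature's parents. A *worsening sequence* is a nonempty succession of such flips. We say that $o$ *dominates* $o'$, written $C\models o>o'$, if a worsening sequence leads from $o$ to $o'$.

### 2.3 Probabilistic CP-nets (PCP-nets)

**Definition 3.** A *PCP-net* $\mathcal Q$ on $G$ gives each row $(X_i,u)$ a probability distribution over the strict total orders on the domain of $X_i$. Drawing an order for every row, independently, yields a random *induced CP-net* $C$. We write $\mathbb P(a>b\mid u)$ for the probability that $u:a>b$ holds in $C$, and $\mathbb P_{\mathcal Q}(o>o')$ for the probability that $C\models o>o'$.

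## 3. Dominance in PCP-nets

Throughout this section, $o$ and $o'$ are distinct outcomes. Distinctness is implicit in the original statement, since for $o=o'$ the product below is empty and equals 1, whereas dominance is strict.

### 3.1 Lower Bound

**Definition 4.** Let $\mathit{Diff}=\{i : o_i\neq o'_i\}$, and let $G[\mathit{Diff}]$ be the subgraph of $G$ induced by the features $X_i$ with $i\in\mathit{Diff}$. Let $U_i$ be the set of assignments $u$ to $Pa(X_i)$ such that $u_j\in\{o_j,o'_j\}$ for every parent $X_j$. The *dominance lower bound* is

$$
\mathbb P^L_{\mathcal Q}(o>o')=\prod_{i\in \mathit{Diff}}\Big(1-\prod_{u\in U_i}\mathbb P(o'_i>o_i\mid u)\Big).
$$

If $X_i$ has no parents, then $U_i$ contains just the empty assignment. For binary domains, the formula is therefore that of Cornelio et al. (2021, Definition 15).

**Definition 5.** A worsening sequence from $o$ to $o'$ is *direct* if it flips each $X_i$ with $i\in\mathit{Diff}$ exactly once and flips no other feature.

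On a forest, the existence of a direct sequence can be tested one table at a time.

**Theorem 1.** *Let $C$ be a CP-net and let $o\ne o'$ be outcomes such that $G[\mathit{Diff}]$ is a polyforest. There is a direct worsening sequence from $o$ to $o'$ if and only if, for every $i\in\mathit{Diff}$, some $u\in U_i$ satisfies $u:o_i>o'_i$.*

The next example shows the construction used in the proof.

**Example 1.** Take four binary features with edges $X_1\to X_3$, $X_2\to X_3$ and $X_3\to X_4$. Let $o=x_1x_2x_3x_4$ and $o'=\bar x_1\bar x_2\bar x_3\bar x_4$, and suppose that the tables contain

$$
x_1>\bar x_1,\qquad x_2>\bar x_2,\qquad \bar x_1x_2:x_3>\bar x_3,\qquad x_3:x_4>\bar x_4 .
$$

To use the third statement we must flip $X_3$ after $X_1$ and before $X_2$. To use the fourth we must flip $X_4$ before $X_3$. So we keep the first edge and reverse the other two. A topological order of the new graph is $X_1,X_4,X_3,X_2$, which gives the worsening sequence

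$$
x_1x_2x_3x_4\to\bar x_1x_2x_3x_4\to\bar x_1x_2x_3\bar x_4\to\bar x_1x_2\bar x_3\bar x_4\to\bar x_1\bar x_2\bar x_3\bar x_4 .
$$

The main theorem follows from Theorem 1 by taking probabilities.

**Theorem 2.** *Let $\mathcal Q$ be a PCP-net and let $o\neq o'$ be outcomes such that $G[\mathit{Diff}]$ is a polyforest. Then $\mathbb P^L_{\mathcal Q}(o>o')$ is the probability that the induced CP-net has a direct worsening sequence from $o$ to $o'$. In particular,*

$$
\mathbb P^L_{\mathcal Q}(o>o')\le \mathbb P_{\mathcal Q}(o>o').
$$

If $G$ is a polytree or a polyforest, the hypothesis holds for every pair of distinct outcomes. Hence Theorems 1 and 2 contain, respectively, Theorems 7 and 8 of Cornelio et al. (2021), with no restriction on domain sizes or on the number of parents.

### 3.2 Limits of the Bound

Two examples, not needed for the proofs, mark the scope of Theorem 2. Both use binary PCP-nets in which every probability is 0 or 1. The first shows that the inequality can be strict.

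**Example 2.** Take the chain $X_1\to X_2\to X_3$. Let $x_1>\bar x_1$, let $x_2>\bar x_2$ hold exactly under $x_1$, and let $x_3>\bar x_3$ hold exactly under $\bar x_2$. For $o=x_1x_2x_3$ and $o'=\bar x_1x_2\bar x_3$ we have $U_3=\{x_2\}$, so the bound is 0. The probability of dominance is 1, as witnessed by a sequence that flips $X_2$ twice:

$$
x_1x_2x_3\to x_1\bar x_2x_3\to x_1\bar x_2\bar x_3\to\bar x_1\bar x_2\bar x_3\to\bar x_1x_2\bar x_3 .
$$

The second shows that acyclicity of $G$ cannot replace the forest condition.

**Example 3.** Take the edges $X_1\to X_2$, $X_2\to X_3$ and $X_1\to X_3$. Let $x_1>\bar x_1$, let $x_2>\bar x_2$ hold exactly under $\bar x_1$, and let $x_3>\bar x_3$ hold exactly under $x_1\bar x_2$. For $o=x_1x_2x_3$ and $o'=\bar x_1\bar x_2\bar x_3$, the product in Definition 4 equals 1. However, the only worsening flip from $o$ leads to $\bar x_1x_2x_3$, the only one from there leads to $\bar x_1\bar x_2x_3$, and that outcome has none. The probability of dominance is thus 0.

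## 4. Conclusions and Future Work

The dominance lower bound rests on two facts: every orientation of a forest is acyclic, and the rows of a PCP-net are independent. The proof also identifies the error of the bound. It is the probability that $o$ dominates $o'$ but only through sequences of more than $|\mathit{Diff}|$ flips. A natural next question is whether sequences with a fixed number of additional flips can also be accounted for in polynomial time, which would give tighter bounds.

## Appendix A. Proofs

**Theorem 1.** *Let $C$ be a CP-net and let $o\ne o'$ be outcomes such that $G[\mathit{Diff}]$ is a polyforest. There is a direct worsening sequence from $o$ to $o'$ if and only if, for every $i\in\mathit{Diff}$, some $u\in U_i$ satisfies $u:o_i>o'_i$.*

*Proof.* ($\Leftarrow$) For each $i\in\mathit{Diff}$, choose $u^i\in U_i$ with $u^i:o_i>o'_i$. Keep an edge $X_j\to X_i$ of $G[\mathit{Diff}]$ if $u^i_j=o'_j$, and reverse it if $u^i_j=o_j$. Exactly one of these cases applies to each edge. The underlying undirected graph is still a forest, so the new graph has no directed cycle and admits a topological order.

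Starting from $o$, change the features $X_i$, $i\in\mathit{Diff}$, from $o_i$ to $o'_i$ in this order. The process ends at $o'$. When $X_i$ is changed, each of its parents $X_j$ in $G$ has the value $u^i_j$:

- If $j\notin\mathit{Diff}$, then $X_j$ has the value $o_j=o'_j=u^i_j$ throughout.
- If the edge $X_j\to X_i$ was kept, then $X_j$ precedes $X_i$, so it already has the value $o'_j=u^i_j$.
- If the edge was reversed, then $X_j$ follows $X_i$, so it still has the value $o_j=u^i_j$.

Since $u^i:o_i>o'_i$, every change is a worsening flip.

($\Rightarrow$) Along a direct sequence, each $X_j$ takes only the values $o_j$ and $o'_j$. So when $X_i$ is flipped from $o_i$ to $o'_i$, the assignment $u$ of its parents lies in $U_i$. The flip is worsening, which means that $u:o_i>o'_i$. $\square$

**Theorem 2.** *Let $\mathcal Q$ be a PCP-net and let $o\neq o'$ be outcomes such that $G[\mathit{Diff}]$ is a polyforest. Then $\mathbb P^L_{\mathcal Q}(o>o')$ is the probability that the induced CP-net has a direct worsening sequence from $o$ to $o'$. In particular, $\mathbb P^L_{\mathcal Q}(o>o')\le \mathbb P_{\mathcal Q}(o>o')$.*

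*Proof.* For $i\in\mathit{Diff}$, let $E_i$ be the event that some $u\in U_i$ satisfies $u:o_i>o'_i$ in the induced CP-net. The orders are total, so $E_i$ fails exactly when $u:o'_i>o_i$ for all $u\in U_i$. The rows are drawn independently, and different events $E_i$ depend on disjoint sets of rows. Hence

$$
\mathbb P\Big(\bigcap_{i\in\mathit{Diff}}E_i\Big)=\prod_{i\in \mathit{Diff}}\Big(1-\prod_{u\in U_i}\mathbb P(o'_i>o_i\mid u)\Big)=\mathbb P^L_{\mathcal Q}(o>o').
$$

By Theorem 1, $\bigcap_{i\in\mathit{Diff}}E_i$ is the event that a direct worsening sequence leads from $o$ to $o'$. On this event $o$ dominates $o'$, which gives the inequality. $\square$
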